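# Gray Labelings That Approach the Shannon Limit in BICM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary labelings of equally spaced $M$-ary pulse amplitude modulation (PAM) and phase shift keying (PSK) are analyzed for bit-interleaved coded modulation (BICM) with uniform inputs on the Gaussian channel. For PAM, Gray labelings are optimal to leading order at high signal-to-noise ratio (SNR). At low SNR, only the natural binary code achieves the Shannon limit, and the binary reflected Gray code loses up to 1.25 dB. It is shown that this conflict disappears as $M$ grows. Explicit Gray labelings are constructed whose low-SNR slope falls short of the optimum by a fraction of at most $(5.6+o(1))/M$, and every Gray labeling is proven to lose at least $(3-o(1))/M$. If $\xi\le M/16-1$ additional bit changes between neighbors are allowed in total, the smallest loss is of order $1/(M(\xi+1))$. For both PAM and PSK, the best Gray labeling at each SNR achieves a fraction $1-O(1/\sqrt{\log M})$ of the BICM capacity of the best labeling, uniformly in the SNR. Finally, the conjecture of Agrell and Alvarado that the folded binary code is the best PSK labeling at low SNR is disproved for every $M\ge16$, and no labeling of these alphabets comes within 0.17 dB of the Shannon limit.

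## I. Introduction

Bit-interleaved coded modulation (BICM) was introduced by Zehavi [2] and analyzed by Caire, Taricco, and Biglieri [3]. Its receiver treats the bits of a symbol separately, so the achievable rate, known as the BICM capacity, depends on the binary labeling. It was conjectured in [3] that Gray labelings maximize this rate. Stierstorfer and Fischer [4] disproved the conjecture by exhaustive search over small pulse amplitude modulation (PAM) alphabets.

The two extremes of the signal-to-noise ratio (SNR) are now well understood, and they call for different labelings. At low SNR, Martinez *et al.* [5] found that PAM with the binary reflected Gray code (BRGC) misses the Shannon limit (SL) of $-1.59$ dB by an amount that grows to 1.25 dB with the alphabet size. The natural binary code (NBC) achieves the SL [6], and Agrell and Alvarado [1] proved that it is the only labeling to do so, up to trivial operations. This analysis was extended to nonuniform bits in [7]. At high SNR, Alvarado *et al.* [8] proved that the Gray labelings are exactly the ones that are optimal to leading order. Hence, for $M\ge4$, no labeling of $M$-PAM is optimal at both ends. For phase shift keying (PSK), it was found in [1] that the folded binary code (FBC) is the best labeling of 8-PSK at low SNR, and the same was conjectured for all $M$.

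These results do not say how much of the 1.25 dB is caused by the Gray property and how much by the particular choice of the BRGC. In this paper, we show that the Gray property costs a fraction of order exactly $1/M$ of the low-SNR slope, and we determine the constant within a factor of two. We also find the order of the trade-off between low and high SNR for labelings that are nearly Gray. We then prove that, for large PAM and PSK alphabets, the restriction to Gray labelings costs a vanishing fraction of the BICM capacity, uniformly over all SNRs, provided that the labeling may depend on the SNR. In this sense, the conjecture of [3] is asymptotically true. The conjecture of [1], on the other hand, is shown to fail for every $M\ge16$. The input distribution is uniform throughout.

Our constructions use the classical method of building a Hamiltonian cycle in the product of a tree and a cycle, for which we refer to Batagelj and Pisanski [9]. The closest earlier constructions that we know of are the monotone Gray codes of Savage and Winkler [10], which list binary words almost in order of Hamming weight; see also the survey [11]. Here the words must instead be listed almost in order of their binary value. The interpretation of the low-SNR slope as a least-squares fit comes from [1] and from the linearity index of [12].

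## II. Preliminaries

### A. Notation Convention

Information is measured in bits, and $H_{\rm b}$ is the binary entropy function. The vertices of the $n$-dimensional hypercube $\mathcal H_n$ are identified with the integers $0,\dots,2^n-1$ through their base-2 representations. All constants hidden in $O(\cdot)$ are absolute, and $o(1)$ refers to $M\to\infty$.

### B. Input Alphabets and Binary Labelings

Let $M=2^m$ and $i=0,\dots,M-1$. The $M$-PAM alphabet is $x_i=2i-M+1$, with average energy $E_{\rm s}=(M^2-1)/3$. The $M$-PSK alphabet consists of the unit vectors with angles $(2i+1)\pi/M$.

A *labeling* $\mathbb L$ of order $m$ assigns distinct codewords $\boldsymbol c_i=[c_{i,0},\dots,c_{i,m-1}]\in\{0,1\}^m$ to the symbols. We call the passage from $i$ to $i+1$ a *step*. A labeling is *Gray* if exactly one bit changes in every step, and *cyclic Gray* if in addition $\boldsymbol c_{M-1}$ and $\boldsymbol c_0$ differ in one bit. The NBC assigns to $x_i$ the base-2 representation of $i$. The FBC lists the NBC of order $m-1$ with the prefix 0, followed by the same list in reverse with the prefix 1.

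### C. The BICM Capacity and Its Asymptotics

Let $J$ be uniform on $\{0,\dots,M-1\}$, $X=x_J$, $C_k=c_{J,k}$, and $Q_k=(-1)^{C_k}$. The channel output is $Y=X+Z$, where $Z$ is independent Gaussian noise with variance $N_0/2$ per dimension, and $\mathsf{SNR}=E_{\rm s}/N_0$. The BICM capacity is
$$
\mathsf I_{\mathbb L}(\mathsf{SNR})=\sum_{k=0}^{m-1}I(C_k;Y)\le I(X;Y).
$$

By [1, Sec. V-A], its slope at $\mathsf{SNR}=0$ is $\eta\log_2\mathrm e$, where
$$
\eta=\eta(\mathbb L)=\frac1{E_{\rm s}}\sum_{k=0}^{m-1}\|v_k\|^2,\qquad v_k=\mathbb E[Q_kX]. \tag{1}
$$
The gap to the SL at asymptotically low rates is $-10\log_{10}\eta$ dB. For PAM, the NBC gives $\eta=1$ and the BRGC gives $\eta=3M^2/(4(M^2-1))$.

Since the $Q_k$ are orthonormal and $X$ has zero mean, $S=\sum_kQ_kv_k$ is the least-squares approximation of $X$ by an affine function of the bits. The residual $X-S$ is orthogonal to every $Q_k$, and
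$$
D\triangleq\mathbb E\|X-S\|^2=E_{\rm s}(1-\eta). \tag{2}
$$

At high SNR, the relevant parameter of a PAM labeling is its *excess*
$$
\xi(\mathbb L)=\sum_{i=0}^{M-2}\big(d_{\rm H}(\boldsymbol c_i,\boldsymbol c_{i+1})-1\big),
$$
where $d_{\rm H}$ is the Hamming distance. By [8, Corollary 9],
$$
\lim_{\mathsf{SNR}\to\infty}\frac{m-\mathsf I_{\mathbb L}(\mathsf{SNR})}{m-I(X;Y)}=1+\frac{\xi(\mathbb L)}{M-1}. \tag{3}
$$
Gray labelings have excess zero, and the NBC has excess $M-m-1$.

## III. Gray Labelings from Walks in Trees

The NBC changes many bits at once whenever a carry occurs. A Gray labeling can imitate it by making these changes one at a time, at the price of a few badly placed codewords. The difficulty is to avoid using any codeword twice. We solve this by appending a short suffix to the codewords.

A *tree walk* in $\mathcal H_n$ is a walk along the edges of a spanning tree that visits every vertex and never traverses an edge twice in the same direction. Let $L=2^d$ with $d\ge1$. Give each visit a positive integer *duration*, such that the durations of the visits to each vertex add up to $L$. This is possible if no vertex is visited more than $L$ times. Repeating each visit according to its duration gives a sequence of *addresses* $b_0,\dots,b_{M-1}$, where $M=2^nL$.

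**Lemma 1 (Lifting a tree walk).** For any such sequence of addresses, there is a Gray labeling of order $n+d$ whose $i$th codeword begins with the $n$ bits of $b_i$. If the walk is closed, the labeling is cyclic Gray.

*Proof:* Let $\boldsymbol g_0,\dots,\boldsymbol g_{L-1}$ be the BRGC of order $d$, which is cyclic Gray, with indices taken modulo $L$. Let $\sigma(b)=+1$ if $b$ has even Hamming weight and $\sigma(b)=-1$ otherwise. Define $z_0=0$ and
$$
z_{i+1}=\begin{cases}z_i+\sigma(b_i),&\text{if }b_{i+1}=b_i,\\ z_i,&\text{otherwise,}\end{cases}
$$
and let $\boldsymbol c_i=[b_i,\boldsymbol g_{z_i}]$. Exactly one bit changes in each step.

We claim that $z_{i'}\equiv z_i+\sigma(b)\pmod L$ whenever $i<i'$ are consecutive occurrences of an address $b$. We use induction on $i'-i$, the case $i'=i+1$ being the definition.

If $i'>i+1$, the walk leaves $b$ for a neighbor $b'$ and, being in a tree, returns along the same edge. Thus $b_{i+1}=b_{i'-1}=b'$. Both directions of this edge are used up, so all $L$ occurrences of $b'$ lie between $i$ and $i'$. By the induction hypothesis and $\sigma(b')=-\sigma(b)$,
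$$
z_{i'}=z_{i'-1}\equiv z_{i+1}+(L-1)\sigma(b')\equiv z_i+\sigma(b).
$$

The claim shows that each address receives all $L$ suffixes, so the codewords are distinct. If the walk is closed, then $b_{M-1}=b_0$ and $z_{M-1}\equiv z_0-\sigma(b_0)$, so the labeling is cyclic Gray. ∎

## IV. PAM at Asymptotically Low Rates

### A. A Construction

Define the walks $\mathcal T_n$ and $\mathcal W_n$ in $\mathcal H_n$ by $\mathcal T_0=\mathcal W_0=(0)$, $\mathcal W_1=(0,1)$, and
$$
\mathcal T_{n+1}=(\mathcal T_n,\;2^n+\mathcal T_n,\;\mathbf 0), \tag{4}
$$
$$
\mathcal W_n=(\mathcal T_{n-2},\;P+\mathcal T_{n-2},\;\mathbf{3P},\;2P+\mathcal T_{n-2},\;3P+\mathcal W_{n-2}),\qquad P=2^{n-2}. \tag{5}
$$
Here a number is added to a walk entry by entry.

In (4), two trees are joined by the edge $\{0,2^n\}$. In (5), four trees are joined by the edges $\{0,P\}$, $\{P,3P\}$, and $\{2P,3P\}$. By induction, both walks are tree walks, $\mathcal T_n$ is closed, and no vertex is visited more than $n+1$ times.

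The boldface entries, and their copies in later stages of the recursion, are called *short visits* and have duration one. Every vertex has exactly one other visit, its *main visit*, which takes the remaining duration. The main visits occur in the order $0,1,\dots,2^n-1$, which is the order of the NBC.

**Example 1 (8-PAM and 16-PAM).** With $d=1$, the walk $\mathcal W_2=(0,1,\mathbf 3,2,3)$ gives the labeling $0,1,3,2,6,4,5,7$. This is one of the three known Gray labelings of order three listed in [8]. The walk $\mathcal W_3=(0,1,\mathbf 0,2,3,\mathbf 2,\mathbf 6,4,5,\mathbf 4,6,7)$ gives
$$
0,2,3,1,5,7,6,4,12,8,10,11,9,13,15,14 .
$$

For general $m\ge2$, take $d=\lceil\log_2m\rceil$ and $n=m-d$, so that $n+1\le L\le2m-1$. Let $\mathbb W_m$ and $\mathbb T_m$ be the labelings obtained from $\mathcal W_n$ and $\mathcal T_n$ by Lemma 1.

**Theorem 2 (Gray labelings that approach the SL).** For $M$-PAM, the Gray labeling $\mathbb W_m$ satisfies
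$$
1-\eta(\mathbb W_m)\le\frac{28/5+o(1)}{M}.
$$
The cyclic Gray labeling $\mathbb T_m$ satisfies $D\le50M$ for all $m\ge2$.

*Proof:* See Appendix A. ∎

By (3), $\mathbb W_m$ is optimal to leading order at high SNR, while its gap to the SL tends to zero.

### B. A Converse

Let $r_i$ be the value of the residual $X-S$ when $J=i$, so that $\sum_ir_i^2=MD$. If only bit $k$ changes in the step from $i$ to $i+1$, then $r_{i+1}-r_i=2\pm2v_k$. Therefore
$$
r_i^2+r_{i+1}^2\ge\tfrac12(r_{i+1}-r_i)^2\ge2(|v_k|-1)^2. \tag{6}
$$
It is thus expensive to change a bit with a large $|v_k|$ on its own. The next lemma shows that the $|v_k|$ cannot be much smaller than those of the NBC, in a cumulative sense.

**Lemma 3.** For any labeling of $M$-PAM and any set $\mathcal A$ of $a$ bit positions,
$$
\sum_{k\in\mathcal A}v_k^2\ge\frac{4^a-1}{3}-D .
$$

*Proof:* Given the bits outside $\mathcal A$, the symbol $X$ is uniform on $2^a$ distinct odd integers. Its conditional variance is therefore at least $(4^a-1)/3$. On the other hand, the average conditional variance is at most the mean square of
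$$
X-\sum_{k\notin\mathcal A}Q_kv_k=\sum_{k\in\mathcal A}Q_kv_k+(X-S),
$$
which equals $\sum_{k\in\mathcal A}v_k^2+D$ by orthogonality. ∎

**Theorem 4 (The cost of the Gray property).** Uniformly over all Gray labelings $\mathbb L$ of $M$-PAM,
$$
1-\eta(\mathbb L)\ge\frac{3-o(1)}{M}.
$$

*Proof:* See Appendix B. ∎

The same conclusion holds for square quadrature amplitude modulation (QAM), where a labeling is called Gray if nearest neighbors differ in one bit.

**Corollary 5.** The smallest value of $1-\eta$ among Gray labelings of $(M\times M)$-QAM lies between $(3-o(1))/M$ and $(28/5+o(1))/M$.

*Proof:* Every such labeling is a product of two Gray labelings of $M$-PAM, up to the order of the bits. This is known [13], and we recall the argument. The codewords around a unit square of the grid form a 4-cycle in the hypercube, so opposite sides change the same bit and adjacent sides change different bits. Hence the bit changed between two adjacent columns is the same in every row, the same holds with rows and columns exchanged, and no bit is used in both directions. Each direction needs at least $m$ of the $2m$ bits, and so has exactly $m$.

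By (1), $\eta$ is the average of its values for the two factors. Theorems 2 and 4 complete the proof. ∎

### C. The Trade-off Between Low and High SNR

By (3), allowing a positive excess gives up some performance at high SNR. The next theorem determines, up to a constant factor, what can be gained in return.

**Theorem 6 (Trade-off).** For $M$-PAM with $M\ge16$ and any integer $0\le\xi\le M/16-1$,
$$
\frac1{24\,M(\xi+1)}\le\min_{\mathbb L:\ \xi(\mathbb L)\le\xi}\big(1-\eta(\mathbb L)\big)\le\frac{600}{M(\xi+1)} .
$$

*Proof:* For the lower bound, let $\ell=2^a$ be the largest power of two not exceeding $M/(2(\xi+1))$, so that $\ell\ge8$. Divide the symbols into $M/\ell$ windows of $\ell$ consecutive symbols. At most $\xi$ windows contain a step that changes more than one bit, so at least $M/(2\ell)$ windows contain none.

In such a window, at least $a$ bits change, because its $2^a$ codewords are distinct. Choose a set $\mathcal A$ of $a$ such bits and one step for each. A symbol belongs to at most two steps. Using (6), the inequality $(|v|-1)^2\ge v^2/2-1$, and Lemma 3, we obtain
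$$
\sum_{i\in\text{window}}r_i^2\ge\sum_{k\in\mathcal A}(|v_k|-1)^2\ge\frac{\ell^2-1}{6}-\frac D2-a .
$$
Summing over $M/(2\ell)$ windows and solving for $D$ gives
$$
D\ge\frac{\ell^2-1-6a}{12\ell+3}\ge\frac{\ell}{18},
$$
where the last inequality holds for $\ell\ge8$. Since $\ell>M/(4(\xi+1))$, the lower bound follows from (2).

For the upper bound, let $B$ be the largest power of two not exceeding $\xi/2+1$. Divide the alphabet into $B$ blocks of $M'=M/B$ consecutive symbols. Label the blocks by the NBC and the symbols within each block by $\mathbb T_{\log_2M'}$.

Since the inner labeling is cyclic Gray, the excess equals the total number of bit changes in the outer NBC. This is at most $2B-2\le\xi$. The center of a block is an affine function of the outer bits, so Theorem 2 gives $D\le50M'<200M/(\xi+2)$. The upper bound follows from (2). ∎

## V. Gray Labelings at Arbitrary SNR

So far, we have imitated the NBC. Lemma 1 can in fact imitate any labeling, if a small fraction of its bits is sacrificed.

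**Theorem 7 (Gray labelings are asymptotically optimal).** There is an absolute constant $c$ such that, for $M$-PAM and $M$-PSK with $m\ge2$ and for every $\mathsf{SNR}>0$,
$$
\max_{\mathbb L\text{ cyclic Gray}}\mathsf I_{\mathbb L}(\mathsf{SNR})\ge\Big(1-\frac c{\sqrt m}\Big)\max_{\mathbb L}\mathsf I_{\mathbb L}(\mathsf{SNR}).
$$
The same inequality holds with $\eta(\mathbb L)$ in place of $\mathsf I_{\mathbb L}(\mathsf{SNR})$.

*Proof:* See Appendix C. ∎

The maximizing Gray labeling may depend on the SNR. It cannot be replaced by the BRGC, for which the ratio at low SNR tends to $3/4$ for PAM. The theorem is an asymptotic statement, and we have not tried to make it informative for small $m$.

## VI. PSK at Asymptotically Low Rates

Let
$$
\beta=\frac{4}{M^2\sin^2(\pi/M)} .
$$
It is shown in [1, App. G] that column 0 of the FBC contributes $\beta$ to $\eta$, and that column $k\ge1$ contributes $\beta\tan^2(\pi/2^{k+1})$. For $M\ge16$, we improve on the FBC by replacing two of its columns.

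Divide the circle into 16 equal sectors, so that symbol $i$ lies in sector $t=\lfloor16i/M\rfloor$. Let $\mathbb P_m$ be the FBC with $[c_{i,2},c_{i,3}]$ redefined as follows.

| Sectors $t$ | $[c_{i,2},c_{i,3}]$ |
|---|---|
| 0, 1, 2, 3 | 00, 10, 11, 01 |
| 4, 5, 6, 7 | 10, 11, 01, 00 |
| 8, 9, 10, 11 | 11, 01, 00, 10 |
| 12, 13, 14, 15 | 01, 00, 10, 11 |

Columns 0 and 1 identify the quadrant, the new columns identify the sector within the quadrant, and the remaining columns identify the symbol within the sector. Hence $\mathbb P_m$ is a labeling.

**Theorem 8 (The FBC is not optimal).** For $M$-PSK with $M\ge16$,
$$
\eta(\mathbb P_m)-\eta(\mathrm{FBC})=\beta\Big(2\gamma^2-\tan^2\frac\pi8-\tan^2\frac\pi{16}\Big)>0.035\,\beta,
$$
where $\gamma=1+2\sin(\pi/8)-\sqrt2$.

*Proof:* Column 2 equals one in the sectors $\{1,2,4,5,8,11,14,15\}$. Measured from the direction $\pi/4$, their centers have the angles $\pm\pi/16$, $\pm5\pi/16$, $\pm7\pi/16$, and $\pm13\pi/16$. The symbols of a sector add up to a vector of length $\sin(\pi/16)/\sin(\pi/M)$ that points to its center. The symbols with $c_{i,2}=1$ therefore add up to a vector of length
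$$
\frac{2\sin(\pi/16)}{\sin(\pi/M)}\Big(\cos\frac{\pi}{16}+\cos\frac{5\pi}{16}+\cos\frac{7\pi}{16}+\cos\frac{13\pi}{16}\Big)=\frac{\gamma}{\sin(\pi/M)},
$$
where we used $2\sin x\cos y=\sin(y+x)-\sin(y-x)$.

Because the alphabet has zero mean, $v_2$ is $-2/M$ times this vector, and so $\|v_2\|^2=\beta\gamma^2$. Column 3 is column 2 rotated by $\pi/2$ and contributes the same amount. Finally, $2\gamma^2=0.2466\ldots$, whereas $\tan^2(\pi/8)+\tan^2(\pi/16)=0.2111\ldots$. ∎

The FBC is optimal for $M=4$ and $M=8$ [1], so Theorem 8 decides the conjecture for every $M$. As $M\to\infty$, we have $\eta(\mathrm{FBC})\to0.9013\ldots$ and $\eta(\mathbb P_m)\to0.9157\ldots$. Combining this with Theorem 7 gives the following.

**Corollary 9.** For all sufficiently large $M$, some cyclic Gray labeling of $M$-PSK has a larger $\eta$ than the FBC.

It was shown in [1] that $\eta<1$ for every labeling of $M$-PSK with $M>4$. For PAM, the analogous obstruction for Gray labelings vanishes as $M$ grows. For PSK, it does not.

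**Theorem 10 (A uniform gap for PSK).** Every labeling of $M$-PSK with $M\ge16$ has $\eta<0.96$. Its gap to the SL at asymptotically low rates therefore exceeds 0.17 dB.

*Proof:* See Appendix D. ∎

## VII. Numerical Examples

Table I shows the Gray labelings obtained from $\mathcal W_n$ for small PAM alphabets, using the smallest $d$ that the walk permits. The gain over the BRGC exceeds 1 dB at $M=64$. The same gaps apply to $(M\times M)$-QAM with the product labeling.

**Table I.** Gap to the SL at asymptotically low rates for Gray-labeled PAM.

| $M$ | $(n,d)$ | $\lvert v_0\rvert,\dots,\lvert v_{m-1}\rvert$ | Gap, new | Gap, BRGC |
|---|---|---|---|---|
| 8 | (2, 1) | 4, 1, 1 | 0.67 dB | 1.18 dB |
| 16 | (3, 1) | 8, 3, 1, 1 | 0.54 dB | 1.23 dB |
| 32 | (3, 2) | 16, 7, 3, 0, 0 | 0.36 dB | 1.25 dB |
| 64 | (4, 2) | 32, 15, 7, 5/4, 1/4, 3/4 | 0.21 dB | 1.25 dB |

For 16-PSK, $\mathbb P_4$ reduces the gap from the 0.42 dB of the FBC to 0.35 dB. As $M\to\infty$, the corresponding values are 0.45 dB and 0.38 dB.

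## VIII. Conclusions

For equally spaced PAM with uniform inputs, the low-SNR loss of the BRGC is not inherent in the Gray property. The best Gray labeling loses a fraction of order exactly $1/M$ of the slope, and it retains the optimal high-SNR coefficient. For PAM and PSK, Gray labelings are asymptotically as good as arbitrary labelings at every SNR, in the sense of the ratio of BICM capacities. For PSK at low SNR, the FBC is optimal only up to $M=8$.

We have not determined the exact constant for PAM, which lies between $3$ and $28/5$. The best labeling of $M$-PSK for $M\ge16$ also remains unknown. For large $M$, its gap to the SL lies between 0.17 dB and 0.39 dB. No claim is made that $\mathbb W_m$ itself performs well at intermediate SNR.

## Appendix A: Proof of Theorem 2

Let $\hat b_i$ be the address of the most recent main visit at position $i$, including the current visit. For both walks,
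$$
-n\le i-L\hat b_i\le L+1. \tag{7}
$$
To see this, we count the $i$ positions that precede position $i$.

- At most $L(\hat b_i+1)$ of them have an address not exceeding $\hat b_i$. By induction on (4) and (5), at most one has a larger address, namely a short visit of the type $\mathbf{3P}$. This gives the upper bound.
- Of the $L\hat b_i$ positions with an address below $\hat b_i$, those that do not precede $i$ are short visits. There are at most $n$ of these, since each application of (4) adds at most one and (5) adds none. This gives the lower bound.

Let $\kappa_n$ and $\omega_n$ be the values of $\sum_i(\hat b_i-b_i)^2$ for $\mathcal T_n$ and $\mathcal W_n$, respectively. Only short visits contribute, so $\kappa_0=\omega_0=\omega_1=0$ and
$$
\kappa_{n+1}=2\kappa_n+(2^{n+1}-1)^2,\qquad\omega_n=3\kappa_{n-2}+(P+1)^2+\omega_{n-2}.
$$
By induction,
$$
\kappa_n\le2\cdot4^n,\qquad\omega_n\le\tfrac7{15}4^n+2^n. \tag{8}
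$$

The quantity $2Lb_i-M+1$ is an affine function of the bits of $\boldsymbol c_i$. By the least-squares property, $D\le(4/M)\sum_i(i-Lb_i)^2$. Write $i-Lb_i=(i-L\hat b_i)+L(\hat b_i-b_i)$. The triangle inequality, (7), and $n\le L+1\le2m$ give
$$
\sqrt D\le4m+2L\Big(\frac1M\sum_i(\hat b_i-b_i)^2\Big)^{1/2}.
$$

For $\mathbb W_m$, (8) and $M=2^nL$ yield $D\le(28/15+o(1))M$, and the first claim follows from (2). For $\mathbb T_m$, they yield $\sqrt D\le4m+2\sqrt{2M}$. Since $4m\le3\sqrt{2M}$ for all $m$, we obtain $D\le50M$.

## Appendix B: Proof of Theorem 4

If $D>M$, then $1-\eta>3/M$ by (2). We therefore assume that $D\le M$ and that $m$ is large.

Sort the values $|v_k|$ as $w_1\ge\dots\ge w_m$, and call the bit that corresponds to $w_j$ the bit of *rank* $j$. Lemma 3 gives
$$
R_\ell\triangleq\sum_{j>\ell}w_j^2\ge\frac{M^2}{3\cdot4^\ell}-M-1. \tag{9}
$$
Let $t=\lceil m/4\rceil$. Then $w_t^2\ge R_{t-1}/m\ge M^{3/2}/(4m)$. We call the values of the bits of ranks $1,\dots,t$ in a codeword its *pattern*.

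*Every pattern occurs at two consecutive symbols.* Suppose that some pattern does not. It occurs at $M/2^t\ge M^{3/4}/2$ symbols, and every step that starts from one of them changes a bit of rank at most $t$. No two of these steps share a symbol. By (6),
$$
MD\ge2\big(M^{3/4}/2-1\big)(w_t-1)^2>M^2,
$$
which contradicts $D\le M$.

*Selecting disjoint steps.* Choose two consecutive symbols for each pattern, and list these $2^t$ pairs from left to right. Between two successive pairs, consider the smallest rank in which their patterns differ. The bit of this rank changes somewhere between the second symbol of the first pair and the first symbol of the next. Select one step in which it does. No two of the $2^t-1$ selected steps share a symbol.

For each $j\le t$, the bits of ranks $1,\dots,j$ take all $2^j$ values along the list of pairs. Hence at least $2^j-1$ selected steps change a bit of rank at most $j$. Since the $w_j$ are nonincreasing and $w_t\to\infty$, (6) gives
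$$
MD\ge\sum_{j=1}^t2^{j-1}\cdot2(w_j-1)^2\ge(1-o(1))\sum_{j=1}^t2^jw_j^2. \tag{10}
$$

*Summation.* Let $s=t-\lceil\log_2m\rceil$, which tends to infinity. Because $2^tw_t^2\ge2^smw_t^2\ge2^s\sum_{j\ge t}w_j^2$, we have
$$
\sum_{j=1}^t2^jw_j^2\ge\sum_{j=1}^m2^{\min(j,s)}w_j^2=2R_0+\sum_{\ell=1}^{s-1}2^\ell R_\ell .
$$
By (9), the right-hand side is at least
$$
\frac{M^2}{3}\big(3-2^{1-s}\big)-2^s(M+1)=(1-o(1))M^2 .
$$
Together with (10), this shows that $D\ge(1-o(1))M$. The theorem follows from (2).

## Appendix C: Proof of Theorem 7

By enlarging $c$, we may assume that $m$ is large. Scale the alphabet so that $E_{\rm s}=1$. Then $\|x_i\|\le\sqrt3$ and
$$
2\rho(i,i')/M\le\|x_i-x_{i'}\|\le7\rho(i,i')/M, \tag{11}
$$
where $\rho$ is the distance between indices, measured cyclically for PSK. Write $\mathsf I^*=\max_{\mathbb L}\mathsf I_{\mathbb L}$.

### A. A Uniform Expansion

Let the input be any random point $X$ of the alphabet, and let $\mu$ be its mean. Then
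$$
I(X;Y)=\big(\mathsf{SNR}\cdot\mathbb E\|X-\mu\|^2-\Lambda\big)\log_2\mathrm e, \tag{12}
$$
where $\Lambda\ge0$ is the divergence in nats from the law of $Y$ to the law of $\mu+Z$. Bounding it by the chi-square divergence gives
$$
\Lambda\le\mathbb E\exp\big(2\,\mathsf{SNR}\,\langle X-\mu,X'-\mu\rangle\big)-1,
$$
where $X'$ is an independent copy of $X$. The linear term of the exponential has zero mean, so $\Lambda=O(\mathsf{SNR}^2)$ for $\mathsf{SNR}\le1$.

Apply (12) to both terms of $I(C_k;Y)=I(X;Y)-I(X;Y|C_k)$. For every labeling and $\mathsf{SNR}\le1$, this yields
$$
\mathsf I_{\mathbb L}(\mathsf{SNR})=\mathsf{SNR}\,\big(\eta(\mathbb L)+O(m\,\mathsf{SNR})\big)\log_2\mathrm e. \tag{13}
$$
The first bit of the BRGC alone contributes more than $0.4$ to $\eta$. Since $\mathsf I^*$ is nondecreasing in the SNR, it follows that
$$
\mathsf I^*(\mathsf{SNR})\ge0.4\,m^{-2}\qquad\text{for }\mathsf{SNR}\ge m^{-2}. \tag{14}
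$$

### B. The Range $m^{-2}\le\mathsf{SNR}\le4^{\sqrt m}$

Let $\mathbb L$ be an optimal labeling at the given SNR, and set
$$
p=\lceil2\sqrt m\rceil,\qquad K=2^p,\qquad d=\lceil\log_2(m+1)\rceil,\qquad j=m-4p-d .
$$
Let $B\in\mathcal H_j$ consist of the $j$ bits of $\mathbb L$ with the largest $I(C_k;Y)$. Together they contribute at least
$$
(j/m)\,\mathsf I^*=\big(1-O(m^{-1/2})\big)\mathsf I^* .
$$
Let $V=\lfloor KJ/M\rfloor$, which is uniform on $\{0,\dots,K-1\}$. We construct a cyclic Gray labeling that nearly reproduces the joint law of $(B,V)$.

*Rounding.* Choose $\phi:\mathcal H_j\times\mathcal H_{2p}\to\{0,\dots,K-1\}$ such that, for all $b$ and $w$, the number of $u$ with $\phi(b,u)=w$ differs from $K^2\Pr\{V=w\mid B=b\}$ by less than one. For a uniform pair $(B',U')$, the law of $(B',\phi(B',U'))$ is then within total variation $1/(2K)$ of the law of $(B,V)$.

*Connected classes.* In a further copy of $\mathcal H_{2p}$, choose a path $a_0,\dots,a_{K-1}$ of distinct vertices whose first bit is zero. Let $\mathcal R$ be the set of the other vertices. It contains the half-cube with first bit one, so $\mathcal R$ is connected and each $a_w$ has a neighbor in $\mathcal R$.

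Partition $\mathcal H_{m-d}=\mathcal H_j\times\mathcal H_{2p}\times\mathcal H_{2p}$ into the $K$ classes
$$
\mathcal V_w=\{(b,u,a):a=a_w\}\ \cup\ \{(b,u,a):a\in\mathcal R,\ \phi(b,u)=w\}.
$$
Each class is connected, because it consists of a subcube with copies of $\mathcal R$ attached. The vertices $o_w=(0,0,a_w)\in\mathcal V_w$ form a path.

*The labeling.* Starting from $o_0$, make a closed depth-first tour of a spanning tree of $\mathcal V_0$. Move to $o_1$ and tour $\mathcal V_1$ in the same way, and continue up to $\mathcal V_{K-1}$. Finally, return through $o_{K-2},\dots,o_0$. This is a closed tree walk that visits no vertex more than $m-d+1\le2^d$ times. Give the last $K-1$ visits duration one, and choose the other durations in any admissible way. Lemma 1 gives a cyclic Gray labeling $\mathbb G$ of order $m$.

*Coupling.* Let $J'$ be a uniform index, let $(B',U',A')$ be its address under $\mathbb G$, and let $V'$ be the class of this address. The address is uniform, so $V'=\phi(B',U')$ except with probability at most $1/K$. Hence the laws of $(B',V')$ and $(B,V)$ are within total variation $3/(2K)$.

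Apart from the last $K-1$ positions, the classes appear in increasing order. Any other position $i$ of class $w$ therefore satisfies
$$
\Pr\{V'<w\}-K/M\le i/M<\Pr\{V'\le w\}.
$$
The two probabilities are within $3/(2K)$ of $w/K$ and $(w+1)/K$, respectively, and $K/M\le1/(2K)$. Consequently, $J$ and $J'$ can be coupled so that, with probability at least $1-2/K$,
$$
B=B'\qquad\text{and}\qquad|J-J'|\le3M/K .
$$

The total variation between the laws of $x+Z$ and $x'+Z$ is at most $\|x-x'\|\sqrt{\mathsf{SNR}}$. Let $Y'$ be the output for the input $x_{J'}$. By (11), we can extend the coupling so that $(B,Y)=(B',Y')$ except with probability at most
$$
\delta=\frac{2+21\sqrt{\mathsf{SNR}}}{K}=O\big(2^{-\sqrt m}\big).
$$

*Information loss.* Let $C$ and $C'$ be corresponding bits of $B$ and $B'$, and let $E$ indicate failure of the coupling. Then
$$
H(C'|Y')\le H(E)+H(C'|Y',E)\le H_{\rm b}(\delta)+\delta+H(C|Y).
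$$
Both bits are uniform. Summing over the $j$ bits gives
$$
\mathsf I_{\mathbb G}\ge(j/m)\,\mathsf I^*-O\big(m^{3/2}2^{-\sqrt m}\big).
$$
By (14), this is $(1-O(m^{-1/2}))\,\mathsf I^*$.

### C. The Range $\mathsf{SNR}<m^{-2}$

By (13), for every labeling, $\mathsf I_{\mathbb L}(\mathsf{SNR})/\mathsf{SNR}$ stays within $O(1/m)$ of $\eta(\mathbb L)\log_2\mathrm e$ throughout $0<\mathsf{SNR}\le m^{-2}$. Moreover, $\max_{\mathbb L}\eta(\mathbb L)>0.4$. The labeling $\mathbb G$ constructed for $\mathsf{SNR}=m^{-2}$ therefore proves the theorem in this whole range, and also the statement about $\eta$.

### D. The Range $\mathsf{SNR}>4^{\sqrt m}$

Here the BRGC suffices. Let
$$
\ell=\min\big\{m,\ \lfloor\tfrac12\log_2\mathsf{SNR}\rfloor-2\big\}\ge\sqrt m-3 .
$$

For an upper bound on $\mathsf I^*$, let $V=\lfloor\lceil\sqrt{\mathsf{SNR}}\,\rceil J/M\rfloor$. By (11), the symbols with a given value of $V$ form a set of diameter at most $7/\sqrt{\mathsf{SNR}}$. Hence (12) gives $I(X;Y|V)=O(1)$, and
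$$
\mathsf I^*\le\min\{m,\ H(V)+I(X;Y|V)\}\le\ell+O(1).
$$

For the BRGC, let $\hat J$ be the index of the symbol nearest to $Y$. Then $\|x_J-x_{\hat J}\|\le2\|Z\|$, so $\rho(J,\hat J)\le M\|Z\|$ by (11). Bit $k$ changes at most $2^{k+1}$ times around the cycle. Given $Z$, each change can separate $J$ from $\hat J$ for at most $2M\|Z\|$ values of $J$. For $k<\ell$, the decision on bit $k$ is thus wrong with probability at most
$$
2^{k+2}\,\mathbb E\|Z\|\le2^{k+2}/\sqrt{\mathsf{SNR}}\le2^{k-\ell}.
$$
By Fano's inequality, the BICM capacity of the BRGC is at least $\ell-\sum_{i\ge1}H_{\rm b}(2^{-i})=\ell-O(1)$. Its ratio to $\mathsf I^*$ is therefore $1-O(m^{-1/2})$, which completes the proof.

## Appendix D: Proof of Theorem 10

Let $a_k=\|v_k\|^2$, so that $\sum_ka_k=\eta$. A sum of distinct PSK symbols is longest when they fill a half-circle, in which case its length is $1/\sin(\pi/M)$. Hence $a_k\le\beta\le\bar\beta\triangleq0.411$ for $M\ge16$.

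Treat the $v_k$ as row vectors, and let $\Sigma=\sum_kv_k^{\rm T}v_k$ be the $2\times2$ covariance matrix of $S$. The covariance matrix of $X$ is half the identity, and $X-S$ is uncorrelated with $S$. The eigenvalues of $\Sigma$ are therefore at most $1/2$. With $\tau=\operatorname{tr}\Sigma^2$, we have $\tau\ge\eta^2/2$ and $\operatorname{tr}\Sigma^3\le\tau/2$.

Let $G$ be the Gram matrix of the $v_k$ with its diagonal replaced by zeros, and let
$$
\Delta=\|S\|^2-\eta=\sum_{j,k}G_{j,k}Q_jQ_k .
$$
This variable has zero mean. Write $\mu_2$ and $\mu_3$ for its second and third moments, and let $s=\sum_ka_k^2$. A product of two or three factors $Q_jQ_k$ with $j\ne k$ has nonzero mean only if the index pairs coincide or form a triangle, respectively. Thus
$$
\mu_2=2\operatorname{tr}G^2=2(\tau-s),
$$
$$
\mu_3=8\operatorname{tr}G^3=8\Big(\operatorname{tr}\Sigma^3-3\sum_ka_k\,v_k\Sigma v_k^{\rm T}+2\sum_ka_k^3\Big).
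$$

We have $\sum_ka_k^3\le\bar\beta s$. Since $v_k\Sigma v_k^{\rm T}\le a_k/2$, we also have
$$
\sum_ka_k\,v_k\Sigma v_k^{\rm T}=\bar\beta\tau-\sum_k(\bar\beta-a_k)\,v_k\Sigma v_k^{\rm T}\ge\bar\beta\tau-\tfrac12(\bar\beta\eta-s).
$$
Substituting these bounds and $s=\tau-\mu_2/2$, and then using $\tau\ge\eta^2/2$, gives
$$
\mu_3\le(6-8\bar\beta)\mu_2-4\eta\big((1+\bar\beta)\eta-3\bar\beta\big). \tag{15}
$$

Because $\|X\|=1$, (2) implies $\mathbb E(\|S\|-1)^2\le1-\eta$. Moreover, $\mu_2=\mathbb E[\Delta(\|S\|-1)(\|S\|+1)]$. The Cauchy–Schwarz inequality and $(\|S\|+1)^2\le2(1+\eta+\Delta)$ yield
$$
\mu_2^2\le2(1-\eta)\big((1+\eta)\mu_2+\mu_3\big), \tag{16}
$$
where the last factor is nonnegative.

Suppose that $\eta\ge0.96$. By (15), the last factor in (16) is at most $4.712\,\mu_2-0.466$. It follows that
$$
\mu_2^2-0.377\,\mu_2+0.037\le0 .
$$
This is impossible, since $0.377^2<4\cdot0.037$.
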